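# A One-Inequality Convergence Analysis of ADMM for Nonconvex Sparse Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Spectral Clustering (SSC) seeks a spectral embedding $U$ of the data for which $UU^\top$ is sparse. Lu, Feng, Lin and Yan solve the nonconvex SSC model by the Alternating Direction Method of Multipliers (ADMM). They prove that the iterates have limit points and that every limit point is stationary. Their proof begins with a descent estimate, and then requires a lower bound, vanishing successive differences, a subgradient estimate and the closedness of the limiting subdifferential. We show that stationarity requires none of these later steps. When the descent estimate is written against an arbitrary feasible embedding, its limit already says that the limiting embedding is a global minimizer of its subproblem. Existence of limit points takes one more line. We also recover the $O(1/K)$ rate and cover the wider stepsize range of Themelis and Patrinos.

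## Introduction

Spectral clustering (Ng, Jordan, and Weiss 2002) divides $n$ data points into $r$ groups by means of a normalized Laplacian matrix $L\in\mathbb R^{n\times n}$. It minimizes $\langle L,UU^\top\rangle$ over
$$\mathcal O=\{U\in\mathbb R^{n\times r}: U^\top U=I\}$$
and applies k-means to the normalized rows of the solution. For perfectly separated groups, $UU^\top$ is block diagonal up to a permutation. SSC (Lu, Yan, and Lin 2016) therefore adds a sparsity penalty $g$:
$$\min_{U\in\mathcal O}\ \langle L,UU^\top\rangle+g(UU^\top).\tag{1}$$
The model was first treated by convex relaxation. Lu et al. (2018) apply ADMM to (1) itself, and their main theorem is that every limit point of the iterates is stationary.

Their analysis, like those of Li and Pong (2015) and Hong, Luo, and Razaviyayn (2016), has two stages. The first shows that the augmented Lagrangian decreases. The second returns to the subproblems, writes down their optimality conditions, controls the mismatch between consecutive iterates and passes to the limit. However, the second stage is needed only because the first discards information. The new iterate $U_{k+1}$ is at least as good as *every* $V\in\mathcal O$, yet it is compared only with $U_k$.

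In this work, we leave $V$ free, which costs nothing, and use the resulting inequality twice. The choice $V=U_k$ gives feasibility of a limit point. A fixed $V$ gives its optimality in $U$. The descent estimate itself is known, and the free comparison point is borrowed from the analysis of majorization-minimization by Razaviyayn, Hong, and Luo (2013, Theorem 1). Our contribution is to combine the two, so that the second stage disappears.

## The ADMM Algorithm

In this section, we recall the algorithm of Lu et al. (2018). Norms and inner products are the Frobenius ones. Problem (1) is split as
$$\min_{P\in\mathbb R^{n\times n},\,U\in\mathcal O}\ \langle L,UU^\top\rangle+g(P),\quad\text{s.t. } P=UU^\top,\tag{2}$$
with partial augmented Lagrangian
$$\mathcal L(P,U,Y,\mu)=\langle L,UU^\top\rangle+g(P)+\langle Y,P-UU^\top\rangle+\frac\mu2\|P-UU^\top\|^2.\tag{3}$$

**Algorithm 1.** Choose $\rho>1$, $0<\mu_0\le\mu_{\max}$, $U_0\in\mathcal O$ and $P_0,Y_0\in\mathbb R^{n\times n}$. For $k=0,1,\dots$, perform four steps.

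1. Update the embedding:
$$U_{k+1}\in\operatorname*{argmin}_{U\in\mathcal O}\ \mathcal L(P_k,U,Y_k,\mu_k).\tag{4}$$
2. Update the split variable:
$$P_{k+1}\in\operatorname*{argmin}_{P}\ \mathcal L(P,U_{k+1},Y_k,\mu_k).\tag{5}$$
3. Update the multiplier:
$$Y_{k+1}=Y_k+\mu_k(P_{k+1}-U_{k+1}U_{k+1}^\top).\tag{6}$$
4. Update the stepsize:
$$\mu_{k+1}=\min(\mu_{\max},\rho\mu_k).\tag{7}$$

From now on we write
$$\mu=\mu_{\max},\qquad R_k=P_k-U_kU_k^\top,\qquad \mathcal L_k=\mathcal L(P_k,U_k,Y_k,\mu_k).$$
Since $\rho>1$, there is $k_0\ge1$ such that $\mu_k=\mu$ for all $k\ge k_0$. The varying stepsize therefore plays no role in the study of limit points.

## Main Result: The Convergence Analysis

We first recall the notion of stationarity used by Lu et al. (2018). The terminology is that of Rockafellar and Wets (1998).

**Definition 1.** A matrix $Z$ is a *regular normal* to $\mathcal O$ at $U\in\mathcal O$ if $\langle Z,V-U\rangle\le o(\|V-U\|)$ for $V\in\mathcal O$. The subdifferential $\partial\iota_{\mathcal O}(U)$ of the indicator function of $\mathcal O$ consists of all limits of regular normals at points of $\mathcal O$ tending to $U$.

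We use this definition only through Fermat's rule. If $U$ minimizes a differentiable function $f$ over $\mathcal O$, then
$$0\le f(V)-f(U)=\langle\nabla f(U),V-U\rangle+o(\|V-U\|)\qquad(V\in\mathcal O),$$
and so $-\nabla f(U)\in\partial\iota_{\mathcal O}(U)$.

**Definition 2.** A triple $(P^*,U^*,Y^*)$ with $U^*\in\mathcal O$ is a *stationary point* of (2) if
$$0\in\nabla_U\mathcal L(P^*,U^*,Y^*,\mu)+\partial\iota_{\mathcal O}(U^*),\tag{8}$$
$$0=\nabla_P\mathcal L(P^*,U^*,Y^*,\mu)=\nabla g(P^*)+Y^*+\mu(P^*-U^*U^{*\top}),\tag{9}$$
$$0=\nabla_Y\mathcal L(P^*,U^*,Y^*,\mu)=P^*-U^*U^{*\top}.\tag{10}$$

The assumptions are also those of Lu et al. (2018).

- **A1.** $L\succeq0$.
- **A2.** The function $g$ is bounded below and differentiable, and its gradient is $l$-Lipschitz with $l>0$.
- **A3.** For each $k$, the objective of (5) is $\gamma_k$-strongly convex, where $\mu_k\gamma_k>l^2(\rho+1)$ and $\mu_k\ge l$.

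We make three remarks on these assumptions. First, both subproblems have solutions, since $\mathcal O$ is compact and the objective of (5) is coercive.

Second, $\gamma$-strong convexity of $f$ means that $f(X)\ge f(Z)+\langle\nabla f(Z),X-Z\rangle+\frac\gamma2\|X-Z\|^2$ for all $X,Z$. For $k\ge k_0$, the objectives of (5) differ only by affine functions. So they share the modulus $\gamma=\gamma_{k_0}$, and A3 gives $\mu\gamma>2l^2$.

Third, the gradient of the objective of (5) vanishes at $P_{k+1}$, that is, $\nabla g(P_{k+1})+Y_k+\mu_kR_{k+1}=0$. By (6), this says
$$Y_k=-\nabla g(P_k)\qquad(k\ge1).\tag{11}$$

We now give the inequality and then the theorem.

**Lemma 1.** *Under A2 and A3, there is $c>0$ such that, for all $k\ge k_0$ and all $V\in\mathcal O$,*
$$\mathcal L_{k+1}+c\|R_{k+1}\|^2\le\mathcal L(P_k,V,Y_k,\mu).\tag{12}$$

*Proof.* By (6), (11) and A2, we have $\mu\|R_{k+1}\|=\|Y_{k+1}-Y_k\|\le l\|P_{k+1}-P_k\|$. Undoing the three updates in turn, we obtain
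$$
\begin{aligned}
\mathcal L_{k+1}-\mu\|R_{k+1}\|^2
&=\mathcal L(P_{k+1},U_{k+1},Y_k,\mu)&&\text{by (6)}\\
&\le\mathcal L(P_k,U_{k+1},Y_k,\mu)-\frac\gamma2\|P_{k+1}-P_k\|^2&&\text{by (5) and strong convexity}\\
&\le\mathcal L(P_k,V,Y_k,\mu)-\frac{\gamma\mu^2}{2l^2}\|R_{k+1}\|^2&&\text{by (4) and the bound above.}
\end{aligned}
$$
Take $c=\gamma\mu^2/(2l^2)-\mu$, which is positive because $\mu\gamma>2l^2$. ∎

**Theorem 1.** *Under A1–A3, the sequence $\{(P_k,U_k,Y_k)\}$ of Algorithm 1 has the following properties.*

*(a) Every limit point $(P^*,U^*,Y^*)$ is a stationary point of (2). Moreover, $U^*$ is a global minimizer of $\mathcal L(P^*,\cdot\,,Y^*,\mu)$ over $\mathcal O$.*

*(b) The sequence is bounded, so limit points exist.*

*Proof.* (a) Fix a subsequence converging to $(P^*,U^*,Y^*)$, and put $\mathcal L^*=\mathcal L(P^*,U^*,Y^*,\mu)$. Taking $V=U_k$ in (12) gives
$$\mathcal L_{k+1}+c\|R_{k+1}\|^2\le\mathcal L_k\qquad(k\ge k_0).\tag{13}$$
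Thus $\mathcal L_k$ is eventually nonincreasing, and by continuity it tends to $\mathcal L^*$ along the subsequence. Hence the whole sequence $\mathcal L_k$ tends to $\mathcal L^*$, and $R_k\to0$ by (13). This proves (10), and (9) follows by taking the limit in (11).

Now fix $V\in\mathcal O$ and let $k\to\infty$ in (12) along the subsequence. The left side tends to $\mathcal L^*$, so
$$\mathcal L(P^*,U^*,Y^*,\mu)\le\mathcal L(P^*,V,Y^*,\mu).$$
Hence $U^*$, which lies in the closed set $\mathcal O$, is a global minimizer. Fermat's rule gives (8).

(b) An $l$-Lipschitz gradient implies $g(X)\le g(P)+\langle\nabla g(P),X-P\rangle+\frac l2\|X-P\|^2$ (Nesterov 2004, Lemma 1.2.3). Together with (11), $\mu\ge l$ and A1, this gives
$$\mathcal L_k\ge\langle L,U_kU_k^\top\rangle+g(U_kU_k^\top)\ge\inf g\qquad(k\ge k_0).$$
So $R_k\to0$ by (13). Since $\mathcal O$ is bounded, so are $P_k=U_kU_k^\top+R_k$ and $Y_k=-\nabla g(P_k)$. ∎

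This completes the proof of the main theorem. Part (a) contains Theorem 1 of Lu et al. (2018), and part (b) is their accompanying existence claim. Their rate follows from the same three-line computation, now started at $k=0$.

**Theorem 2.** *Assume A1–A3 and $Y_0=-\nabla g(P_0)$. Let $\mathcal L^*=\lim_k\mathcal L_k$, and for $K\ge1$ put*
$$c_K=\min_{0\le k\le K}\Big(\frac{\gamma_k}2-\frac{l^2(\rho+1)}{2\mu_k}\Big)>0,\qquad\varepsilon_K=\frac{\mathcal L_0-\mathcal L^*}{(K+1)c_K}.$$
*Then some $k\le K$ satisfies*
$$\|P_{k+1}-P_k\|^2\le\varepsilon_K,\qquad\|Y_{k+1}-Y_k\|^2\le l^2\varepsilon_K,\qquad\|R_{k+1}\|^2\le l^2\varepsilon_K/\mu_0^2.$$

*Proof.* Now (11) holds for all $k\ge0$, so $\mu_k\|R_{k+1}\|=\|Y_{k+1}-Y_k\|\le l\|P_{k+1}-P_k\|$. It therefore suffices to prove the first bound. As in Lemma 1, with $V=U_k$ and $\mu_{k+1}\le\rho\mu_k$,
$$
\begin{aligned}
\mathcal L_{k+1}&=\mathcal L(P_{k+1},U_{k+1},Y_k,\mu_k)+\frac{\mu_k+\mu_{k+1}}2\|R_{k+1}\|^2\\
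&\le\mathcal L_k-\Big(\frac{\gamma_k}2-\frac{l^2(\rho+1)}{2\mu_k}\Big)\|P_{k+1}-P_k\|^2.
\end{aligned}
$$
In particular, $\mathcal L_k$ is nonincreasing from $k=0$ on. Summing gives $c_K\sum_{k=0}^K\|P_{k+1}-P_k\|^2\le\mathcal L_0-\mathcal L^*$, and we take the smallest term. ∎

The condition on $Y_0$ is implicit in Lu et al. (2018), who use (11) at $k=0$. It cannot simply be omitted from Theorem 2. For $n=r=1$, $L=0$, $g=0$ and $(P_0,U_0,Y_0)=(2,1,-\mu_0)$, one has $\mathcal L_0-\mathcal L^*=-\mu_0/2<0$. For an arbitrary $Y_0$, Theorem 2 applies with the count started at the first iterate. Theorem 1 needs no such condition.

We now compare the proof with the closest earlier ones. The control of the multiplier through (11), and the resulting descent, come from Ames and Hong (2016), Hong, Luo, and Razaviyayn (2016) and Li and Pong (2015). Several of the works below treat more general problems, so we compare steps rather than lengths.

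- Lu et al. (2018) follow the descent estimate with a lower bound, vanishing differences and boundedness. They then construct a subgradient in all three variables, bound its norm, and use the closedness of the limiting subdifferential.
- Hong, Luo, and Razaviyayn (2016) assume a convex constraint set. They prove a lower bound and vanishing differences, and then take limits in the first-order conditions of the subproblems.
- Li and Pong (2015) assume a twice continuously differentiable smooth term. They obtain the lower bound from the limit point itself, as we do in part (a). They still need the differences of all three variables to vanish, and they conclude by closedness of the subdifferential.
- Themelis and Patrinos (2020) obtain the sharp stepsize range for their problem class. They translate ADMM into Douglas–Rachford splitting and develop the properties of an envelope function, which is the minimum value of a majorizing model.
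- Mei et al. (2026) treat weakly convex problems, and also reach the limit point through function values rather than subgradients. They first prove that consecutive iterates have the same limit, using strong convexity of both subproblems. That step is unavailable for $U_k$, since $-U_{k+1}$ solves (4) whenever $U_{k+1}$ does.

In (12), the next iterate enters only through the two numbers $\mathcal L_{k+1}$ and $\|R_{k+1}\|$, and (12) itself makes both converge. We therefore never have to show that consecutive iterates approach each other. We also never compute $\nabla_U\mathcal L$ or take a limit of normal vectors.

Note that the theorem of Razaviyayn, Hong, and Luo (2013), whose device we borrow, does not apply to Algorithm 1. It requires a convex feasible set and a surrogate that touches the objective at the current iterate. Here $\mathcal L(P_k,\cdot\,,Y_k,\mu)$ need not touch the objective of (1) at $U_k$ when $R_k\ne0$. The term $c\|R_{k+1}\|^2$ in (12) restores this contact in the limit.

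Finally, the proof of Theorem 1 uses A3 only through (12) and $\mu\ge l$. The supplementary material proves (12) on the whole stepsize range of Themelis and Patrinos (2020). Thus the shorter argument does not depend on a more restrictive stepsize. For a convex $g$, such as the smoothed $\ell_1$-norm used in SSC, the condition is just $\mu_{\max}>l$.

## Conclusion and Future Work

This paper derived the convergence theorem of ADMM for nonconvex SSC from one inequality. The inequality is the usual descent estimate with its comparison point left free, and it gives both feasibility and optimality of limit points.

Two questions lie outside the argument. One is the convergence of the whole sequence $\{P_k\}$, which is usually obtained from the Kurdyka–Łojasiewicz property together with a subgradient estimate. The other is the case of a nonsmooth $g$, where (11) is lost.

## Supplementary Material

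### Proof of Lemma 1 for a Wider Range of Stepsizes

This section is not needed for the results above. For the unrelaxed method, the condition of Themelis and Patrinos (2020, Theorem 4.1) reads as follows in our notation.

- **A3′.** $\mu>l$, and $h=g+\frac\mu4\|\cdot\|^2$ is $\delta$-strongly convex for some $\delta>0$.

Under A2, assumption A3 implies A3′. Indeed, $\gamma\le\mu+l$ and $\mu\gamma>2l^2$ force $\mu>l$. If $\mu>2l$, take $\delta=\mu/2-l$. Otherwise $\gamma>2l^2/\mu\ge\mu/2$, and we take $\delta=\gamma-\mu/2$.

**Lemma 2.** *Lemma 1, and hence Theorem 1, holds with A3′ in place of A3.*

Like Themelis and Patrinos, we apply the standard inequalities for smooth convex functions to a quadratic shift of $g$. The particular shift $h$ makes their case analysis unnecessary.

*Proof.* The function $h$ is convex, and its gradient is $M$-Lipschitz with $M=l+\mu/2<3\mu/2$. For $k\ge k_0$, put $\Delta=P_{k+1}-P_k$ and $G=\nabla h(P_{k+1})-\nabla h(P_k)$. Any convex function with an $M$-Lipschitz gradient satisfies (Nesterov 2004, Theorem 2.1.5)
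$$h(P_k)-h(P_{k+1})+\langle\nabla h(P_{k+1}),\Delta\rangle\ge\frac{\|G\|^2}{2M},\qquad\langle G,\Delta\rangle\ge\frac{\|G\|^2}M.\tag{14}$$

The objective of (5) is $h+\frac\mu4\|\cdot\|^2$ plus an affine function, and its gradient vanishes at $P_{k+1}$. By the first inequality in (14), step (5) lowers $\mathcal L$ by at least
$$\frac\mu4\|\Delta\|^2+\frac1{2M}\|G\|^2.$$

By (6) and (11), $\mu R_{k+1}=\frac\mu2\Delta-G$. By the second inequality in (14), step (6) therefore raises $\mathcal L$ by
$$\mu\|R_{k+1}\|^2=\frac\mu4\|\Delta\|^2-\langle G,\Delta\rangle+\frac1\mu\|G\|^2\le\frac\mu4\|\Delta\|^2+\Big(\frac1\mu-\frac1M\Big)\|G\|^2.$$

Combining these two estimates with (4), we obtain
$$\mathcal L_{k+1}+\Big(\frac3{2M}-\frac1\mu\Big)\|G\|^2\le\mathcal L(P_k,V,Y_k,\mu)\qquad(V\in\mathcal O).$$
The coefficient is positive because $M<3\mu/2$. Finally, $\|G\|\ge\delta\|\Delta\|\ge(\delta\mu/l)\|R_{k+1}\|$, which gives (12). ∎
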